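# Breaking the Collusion: Optimal Reordering of Markovian Data in Stochastic Approximation With Constant Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation (SA) with Markovian data and constant stepsize $\alpha$ has leading bias $\alpha(b_{\rm m}+b_{\rm n}+b_{\rm c})$, where $b_{\rm m}$ and $b_{\rm c}$ are caused by the memory of the data. We ask how much storage it takes to remove these two terms by using the samples in a different order. We first derive a bias expansion that holds uniformly over all data-independent permutations of the stream. It shows that a buffer of $B=o(1/\alpha)$ samples cannot change the compound term $b_{\rm c}$, however far $B$ exceeds the mixing time. For reversible data, such a buffer cannot change the leading bias at all. Beyond this scale, the usual random shuffle buffer reduces the memory bias only like $1/(\alpha B)$. We prove that the optimal worst-case reduction factor is
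$$\exp\Big(-(2+o(1))\sqrt{\alpha\mu B\log(1/r)}\Big),$$
where $\mu$ is the strong monotonicity parameter and $r$ the geometric mixing rate. The lower bound comes from packing $\ell_1$ balls in a half-plane, and a deterministic interleaver attains it.

## 1 Introduction

SA seeks the root $\theta^*$ of $\bar g(\theta)=\mathbb E_{x\sim\pi}[g(\theta,x)]$ through the recursion $\theta_{k+1}=\theta_k+\alpha g(\theta_k,x_k)$. A constant stepsize leaves a bias that averaging does not remove. When $(x_k)$ is a Markov chain and $g$ is nonlinear, Huo, Zhang, Chen and Xie [HZCX24] showed that its leading term is $\alpha(b_{\rm m}+b_{\rm n}+b_{\rm c})$. The three parts come from memory, from nonlinearity, and from their interaction.

The terms $b_{\rm m}$ and $b_{\rm c}$ exist because nearby updates use correlated samples. The user, however, decides which sample goes to which update, and data pipelines commonly pass the stream through a shuffle buffer for this reason. This suggests a question.

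> *How large must a buffer be to remove $b_{\rm m}$ and $b_{\rm c}$, and in which order should it release the samples?*

One might guess that a few mixing times suffice and that a random order is best. Both guesses are wrong.

**Our Contributions.** We consider every data-independent way of using each sample exactly once.

Theorem 4.1 gives the first-order bias for an arbitrary order. As a consequence, a buffer of size $o(1/\alpha)$ can only exchange parts of $b_{\rm m}$ for their time-reversed counterparts, and it leaves $b_{\rm c}$ intact. For the shuffle buffer we find the whole crossover in closed form.

Theorem 4.4 compares reordered Markovian data with i.i.d. data. It bounds the difference by an explicit pair energy of the permutation, with no additive remainder. We then minimize this energy and obtain our main result, Theorem 4.6: the optimal trade-off between storage and bias, including the constant in the exponent. To shrink the memory bias by a small factor $\delta$, the worst-case storage needed is
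$$B\sim\frac{\log^2(1/\delta)}{4\alpha\mu\log(1/r)}\quad\text{for the best order.}$$
On the same hard instances, random shuffling needs $B\sim1/(\alpha\mu\delta)$. We also show that a shuffle buffer can break Richardson–Romberg extrapolation.

**Related work.** The closest earlier result on order and Markovian bias is reverse experience replay [JKNN21]. It removes the bias of linear system identification by running short buffers backwards. Our expansion identifies the structure that makes such a small buffer sufficient, and shows that the method cannot work in general. Section 5 reviews further work, including the coding-theoretic ideas behind our interleaver.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. Let $[n]=\{0,\dots,n-1\}$ and $\langle Z_t\rangle=\frac1n\sum_{t\in[n]}\mathbb E Z_t$. The constants $C,c>0$, the constants in $\mathcal O(\cdot)$, and the threshold in "small $\alpha$" may depend on the problem and on fixed parameters of a statement. They never depend on $\alpha$, $n$, the buffer size or the order.

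## 2 Problem Setup and Preliminaries

A *schedule* is a permutation $T$ of $[n]$, possibly random but independent of the data. Sample $x_k$ is used at update $T_k$. Put $k_t=T^{-1}(t)$ and $y_t=x_{k_t}$, and consider
$$\theta_{t+1}=\theta_t+\alpha g(\theta_t,y_t),\qquad \bar\theta_n=\frac1n\sum_{t\in[n]}\theta_t. \tag{2.1}$$

**Definition 2.1.** A schedule *has buffer $B$* if $T_k\ge k-B$ for all $k$.

Equivalently, update $t$ uses a sample of index at most $t+B$. These are the orders that can be produced by reading the stream once while storing at most $B$ samples besides the one in use. The *delays* $D_k=T_k-k+B$ satisfy
$$D_k\ge0,\qquad \frac1n\sum_{k\in[n]}D_k=B. \tag{2.2}$$

**Assumption 1 (Uniform Ergodicity).** $(x_k)_{k\in\mathbb Z}$ is a stationary Markov chain on a Polish space $\mathcal X$, with kernel $P$ and marginal $\pi$. For some $R\ge1$ and $r\in(0,1)$, we have $\sup_x\|P^k(x,\cdot)-\pi\|_{\rm TV}\le Rr^k$ for all $k\ge0$.

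**Assumption 2 (Smoothness on an Invariant Set).** The deterministic point $\theta_0$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. The function $g$ is measurable and is $C^3$ in $\theta$ near $\Theta$. On $\Theta\times\mathcal X$, it and its first three derivatives are bounded by $L$. For small $\alpha$, every map $\theta\mapsto\theta+\alpha g(\theta,x)$ sends $\Theta$ into itself.

**Assumption 3 (Strong Monotonicity).** $\bar g$ has a root $\theta^*\in\Theta$, and for some $\mu>0$,
$$(\theta-\theta')^\top(\bar g(\theta)-\bar g(\theta'))\le-\mu\|\theta-\theta'\|^2\quad\text{on }\Theta.$$

The individual updates need not contract. The invariant set plays the role of the projection in [HZCX24], and Appendix G transfers the general expansions and upper bounds to the projected recursion. We omit the separate i.i.d. noise field of that paper. A bounded smooth one can be made part of $x_k$.

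Let $\theta_t^{\rm iid}$ denote the iterates from $\theta_0$ with i.i.d. data from $\pi$. The *memory bias* of a schedule is
$$\mathcal M_n(T)=\mathbb E\bar\theta_n-\mathbb E\bar\theta_n^{\rm iid}.$$
The data and the iterates forget their past at the respective rates
$$\gamma=\log(1/r),\qquad \eta=-\log(1-\alpha\mu)\sim\alpha\mu .$$

To describe the bias, write $J=\bar g'(\theta^*)$, $H=\bar g''(\theta^*)$, and
$$g_*(x)=g(\theta^*,x),\quad G(x)=g'(\theta^*,x)-J,\quad Q=I+\alpha J,\quad A=(J\otimes I+I\otimes J)^{-1}.$$
For a lag $j\in\mathbb Z\setminus\{0\}$ and a matrix $M$, define
$$\begin{aligned}
\mathsf m_j(M)&=-J^{-1}\,\mathbb E[G(x_j)Mg_*(x_0)],\\
\mathsf c_j(M)&=\tfrac12J^{-1}HA\,\mathbb E\big[g_*(x_j)\otimes Mg_*(x_0)+Mg_*(x_0)\otimes g_*(x_j)\big],
\end{aligned}$$
and $\mathsf b_j=\mathsf m_j+\mathsf c_j$. Since $G$ and $g_*$ are centered, these linear maps have norm at most $Cr^{|j|}$. The function $h$ of [HZCX24] is $\sum_{j\ge1}\mathbb E[g_*(x_{-j})\mid x_0=\cdot\,]$, so the three terms found there are
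$$b_{\rm m}=\sum_{j\ge1}\mathsf m_j(I),\qquad b_{\rm n}=\tfrac12J^{-1}HA\,\mathbb E[g_*(x_0)^{\otimes2}],\qquad b_{\rm c}=\sum_{j\ge1}\mathsf c_j(I).$$

## 3 Analytical Challenges and Techniques

The reordered stream is generally not Markov. For a shuffle buffer one could add the buffer contents to the state, but the resulting chain needs at least order $B$ steps to mix. Existing expansions require the product of stepsize and mixing time to be small. They therefore stop applying at $B\asymp1/\alpha$, exactly where the buffer starts to matter. For an arbitrary schedule, conditioning on the distant past also fails, because $y_t$ may be strongly correlated with a sample used at any earlier time.

A second difficulty is precision. The optimal memory bias can be smaller than any power of $\alpha$, so no expansion with a remainder can identify it.

**Our approaches.** We keep all probabilistic arguments in arrival order, where the Markov property holds, and all dynamical estimates in update order. Bounded-difference concentration does not depend on how the samples are arranged. It gives contraction of Jacobian products for every schedule (Proposition B.1).

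For precision, we cut the links of the chain one at a time until the data are independent. Each cut is expressed through mixed differences in two samples $x_k,x_l$. Such a pair matters only if it is close both in arrival time and in update time. This leads to the *energy*
$$\mathcal E_T(\gamma,\eta)=\frac1n\,\mathbb E\sum_{0\le k<l<n}\exp\big(-\gamma(l-k)-\eta|T_l-T_k|\big). \tag{3.1}$$
The exponent is essentially the $\ell_1$ distance between the points $(\gamma k,\eta D_k)$ and $(\gamma l,\eta D_l)$. By (2.2), these points lie in a half-plane at mean height $\eta B$. Minimizing the energy is thus a packing problem.

## 4 Main Results

Assumptions 1–3 are in force throughout, and $\alpha$ is small.

### 4.1 Bias Characterization for an Arbitrary Order

**Theorem 4.1 (Bias Characterization).** Let $\varepsilon_{\alpha,n}=\alpha^{3/2}+1/(\alpha n)$. For every $n$ and every schedule,
$$\mathbb E\bar\theta_n-\theta^*=\alpha b_{\rm n}+\frac\alpha n\,\mathbb E\sum_{0\le s<t<n}\mathsf b_{k_t-k_s}\big(Q^{t-s-1}\big)+\mathcal O(\varepsilon_{\alpha,n}).$$

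Each pair of samples contributes its correlation, discounted by the contraction between the two updates. The discount is negligible over $o(1/\alpha)$ steps, which yields the next result.

**Corollary 4.2 (Small Buffers).** Let $T$ have buffer $B$, and let $f_j=\frac1n\mathbb E\,\#\{k: T_{k+j}<T_k\}$ be the frequency of reversed pairs at lag $j$. Then
$$\mathbb E\bar\theta_n-\theta^*=\alpha\Big(b_{\rm m}+b_{\rm n}+b_{\rm c}+\sum_{j\ge1}f_j\big(\mathsf m_{-j}(I)-\mathsf m_j(I)\big)\Big)+\mathcal O(\alpha^2B+\varepsilon_{\alpha,n}).$$
If the chain is reversible, the sum vanishes.

The case $B=0$ recovers the formula of [HZCX24]. For reversible data, the same leading term holds for every schedule with $B=o(1/\alpha)$.

The *shuffle buffer* first stores $x_0,\dots,x_{B-1}$. At update $t$ it reads $x_{t+B}$, then uses and discards a uniformly chosen one of the $B+1$ available samples. At the end of the stream it is emptied in any data-independent order.

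**Corollary 4.3 (Shuffle Buffer).** For $1\le B<n$, the shuffle buffer satisfies
$$\mathbb E\bar\theta_n-\theta^*=\alpha b_{\rm n}+\frac\alpha2\sum_{j\ne0}\mathsf b_j\big((I-\alpha BJ)^{-1}\big)+\mathcal O\Big(\frac\alpha B+\frac{\alpha B}n+\varepsilon_{\alpha,n}\Big),$$
$$\mathcal E_T(\gamma,\eta)=\frac r{1-r}\cdot\frac{1-\alpha\mu}{1+\alpha\mu B}+\mathcal O\Big(\frac1B+\frac Bn\Big). \tag{4.1}$$

### 4.2 Non-Asymptotic Comparison With Independent Data

**Theorem 4.4 (Energy Bound).** Fix $\epsilon\in(0,1)$ and a real function $\varphi$ that is $C^2$ near $\Theta$. For small $\alpha$, every $n$ and every schedule,
$$\big|\langle\varphi(\theta_t)\rangle-\langle\varphi(\theta^{\rm iid}_t)\rangle\big|\le C\alpha\,\mathcal E_T\big((1-\epsilon)\gamma,(1-\epsilon)\eta\big).$$

Coordinate functions $\varphi$ give a bound on $\|\mathcal M_n(T)\|$. The choice $\varphi=\|\cdot-\theta^*\|^2$ bounds the effect of memory on the time-averaged mean squared error.

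Two examples show that the energy is the right quantity. Let $(x_k)$ be the symmetric chain on $\{\pm1\}$ with $\mathbb E[x_1\mid x_0]=rx_0$. For $\theta=(u,v)\in[-1,1]^2$ and $\kappa\in(0,1)$, put
$$g^{\rm m}(\theta,x)=\mu\,(x-u,\ xu-v),\qquad g^{\rm c}(\theta,x)=\mu\,(x-u,\ \kappa u^2-v). \tag{4.2}$$
They satisfy our assumptions with monotonicity parameters $\mu$ and $(1-\kappa)\mu$. The first has $b_{\rm c}=0$ and the second has $b_{\rm m}=0$. Appendix F shows that, for every schedule, the $v$-coordinates of their memory biases are
$$\frac{\alpha\mu}{1-\alpha\mu}\,\mathcal E_T(\gamma,\eta)\qquad\text{and}\qquad\frac{2\kappa\alpha\mu}{2-\alpha\mu}\,\mathcal E_T(\gamma,\eta), \tag{4.3}$$
up to a transient of order $1/(\alpha n)$.

### 4.3 The Optimal Order

Let $h\ge0$ be the largest integer with $h(2h+1)\lceil\gamma/(2\eta)\rceil\le B$. Set $m=2h+1$ and $\Delta=m\lceil\gamma/(2\eta)\rceil$. The *staggered interleaver* uses the samples in increasing order of the release times
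$$\ell_k=k+\Delta\cdot(2k\bmod m). \tag{4.4}$$
It consists of $m$ delay lines, as in a convolutional interleaver [Ram70, For71], with consecutive samples sent two lines apart. It depends only on $B$ and the ratio $\gamma/\eta$.

**Proposition 4.5 (Minimal Energy).** Let $0<\eta\le\gamma/4$ and $\gamma_+=\gamma+\eta$. Every sequence of schedules with buffer $B$ satisfies
$$\liminf_{n\to\infty}\mathcal E_T(\gamma,\eta)\ \ge\ \max\Big\{\frac14\,e^{-2\gamma_+-2\sqrt{\gamma_+\eta B}},\ \ \frac8{9\gamma_+(1+\eta B)}-\frac12\Big\}. \tag{4.5}$$
The staggered interleaver has buffer $B$ and satisfies
$$\limsup_{n\to\infty}\mathcal E_T(\gamma,\eta)\ \le\ \Big(2+\frac3\gamma\Big)\,e^{4\gamma-2\sqrt{(\gamma-4\eta)\eta B}}. \tag{4.6}$$

**Theorem 4.6 (Optimal Storage–Bias Trade-off).** Fix $\mu>0$ and $r\in(0,1)$. Let $\alpha\to0$ and $\alpha B\to\infty$, at any relative speed.

(a) For every problem satisfying Assumptions 1–3, the staggered interleaver achieves
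$$\limsup_{n\to\infty}\|\mathcal M_n(T)\|\le\alpha\exp\Big(-(2-o(1))\sqrt{\alpha\mu B\log(1/r)}\Big).$$

(b) For the problem $g^{\rm m}$, every sequence of schedules with buffer $B$ satisfies
$$\liminf_{n\to\infty}\|\mathcal M_n(T)\|\ge\alpha\exp\Big(-(2+o(1))\sqrt{\alpha\mu B\log(1/r)}\Big).$$
The same inequality holds for $g^{\rm c}$.

Since $\kappa$ can be arbitrarily small, the constant $2$ is also sharp among problems whose leading memory bias is purely compound.

Proposition 4.5 also locates the range in which random shuffling is adequate. Let $\alpha\to0$ with $\omega=\alpha\mu B>0$ fixed. By (4.1), the limiting energy of the shuffle buffer is at most $1/(\gamma(1+\omega))$. When $\gamma(1+\omega)$ is small, the second bound in (4.5) shows that this is within a factor $9/8+\mathcal O(\gamma(1+\omega))$ of optimal.

For the examples (4.2) with a slowly mixing chain, there are therefore three regimes.

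| Buffer size | Best reduction of the memory bias | Shuffle buffer |
|---|---|---|
| $\omega\ll1$ | none | none |
| $1\ll\omega\ll1/\gamma$ | order $1/\omega$ | $\sim1/\omega$ |
| $\omega\to\infty$, $\gamma$ fixed | $e^{-(2+o(1))\sqrt{\gamma\omega}}$ | $\sim1/\omega$ |

### 4.4 Algorithmic Implications

**Extrapolation.** Richardson–Romberg extrapolation forms $2\bar\theta_n^{(\alpha)}-\bar\theta_n^{(2\alpha)}$ from a common stream and relies on a bias linear in $\alpha$. A shuffle buffer with $B\asymp1/\alpha$ destroys this linearity. By Corollary 4.3, the long-run extrapolated bias is
$$\alpha\sum_{j\ne0}\mathsf b_j\big((I-\alpha BJ)^{-1}-(I-2\alpha BJ)^{-1}\big)+\mathcal O(\alpha^{3/2}).$$
For $g^{\rm m}$ the leading term is $\alpha b_{\rm m}\cdot2\omega/((1+\omega)(1+2\omega))$. At $\omega=1/\sqrt2$, about $34\%$ of the original bias survives. Without the buffer, this term would cancel.

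Interleaving avoids the problem. Fix $s,\epsilon>0$ and take $B\ge(1+\epsilon)s^2\log^2(1/\alpha)/(4\alpha\mu\gamma)$. The energy decreases in $\eta$, so Theorem 4.4 and (4.6) give a long-run memory bias $\mathcal O(\alpha^{1+s})$ at both stepsizes.

**Reverse replay.** Suppose $\mathbb E[g_*(x_1)\mid x_0]=0$. Then $\mathsf c_{\pm j}=\mathsf m_{-j}=0$ for $j\ge1$, and the memory part in Corollary 4.2 is $\alpha\sum_{j\ge1}(1-f_j)\mathsf m_j(I)$.

Let $1\ll B\ll1/\alpha$. Reversing consecutive blocks of length $B+1$ gives $f_j\to1$ and removes this term. A shuffle buffer removes exactly half of it to leading order, by Corollary 4.3. This is consistent with the experiments of [JKNN21], in which reverse replay removed the bias and random replay did not.

### 4.5 Implications for Learning GLM

Let $x=(w,z)$ be a bounded covariate–response pair satisfying Assumption 1. Take
$$g(\theta,x)=-w\big(\sigma(w^\top\theta)-z\big)-\mu\theta,$$
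with $\sigma$ the sigmoid or SoftPlus function. Each $g(\cdot,x)$ is $\mu$-strongly monotone and uniformly Lipschitz. For small $\alpha$, every update is therefore a $(1-\alpha\mu/2)$-contraction. Any ball about the origin of radius greater than $2\sup_x\|g(0,x)\|/\mu$ is invariant and contains $\theta^*$, so Assumptions 2–3 hold.

If the covariate chain is reversible and each response is drawn independently given its own covariate, then $(x_k)$ is reversible. In that case no buffer of size $o(1/\alpha)$ affects the leading bias.

## 5 Related Work

**Bias with constant stepsize.** Expansions are known for i.i.d. SGD [DDB20], Markovian linear SA [HCX23], and Markovian nonlinear SA [HZCX24, AG24]. The last of these has an $\mathcal O(\alpha^2)$ remainder under its own assumptions. See also [LKM23] and the recent steady-state theory of [ZX26]. These works use the data in arrival order. Our proof of Theorem 4.1 uses the same two moment identities as [HZCX24], together with new estimates that are uniform in the order.

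**Replay and reshuffling.** Nagaraj et al. [NWB+20] study data dropping, parallel runs and replay for Markovian least squares. The correlation of replayed streams is analyzed in [DMD22], and finite-time bounds for TD learning with replay appear in [LL23]. For finite sums, [EVV26] combines reshuffling with extrapolation, and [NPK26] studies block and reversal schemes. We are not aware of an earlier lower bound on Markovian bias over all buffered orders, or of an optimal order.

**Interleavers.** Storage-efficient interleavers go back to [Ram70, For71]. Tilings by $\ell_1$ balls underlie the perfect Lee codes of [GW70], and packing arguments bound the spread of turbo-code interleavers [BG05]. We borrow this geometry. Here it is applied to an exponential energy under a constraint on mean delay, and Theorem 4.4 connects that energy to SA.

## 6 Conclusion

Reordering affects the compound bias only once the buffer is comparable to the memory of the iterates. Beyond that scale, the best order reduces the memory bias at a stretched-exponential rate, whose constant is determined by a planar packing.

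Our lower bounds concern data-independent schedules that use each sample once in a single recursion. They do not restrict methods that discard data or keep several iterates. The optimal trade-off for schedules that inspect the samples remains open, as does the extension to unbounded noise.

## References

- [AG24] S. Allmeier, N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. NeurIPS, 2024.
- [BG05] E. Boutillon, D. Gnaedig. Maximum spread of D-dimensional multiple turbo codes. IEEE Trans. Commun. 53, 2005.
- [DDB20] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. Ann. Statist. 48, 2020.
- [DMD22] S. Di-Castro, S. Mannor, D. Di Castro. Analysis of stochastic processes through replay buffers. arXiv:2206.12848.
- [EVV26] K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis, R. Vidal. Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373.
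- [For71] G. D. Forney. Burst-correcting codes for the classic bursty channel. IEEE Trans. Commun. Technol. 19, 1971.
- [Gol79] S. Goldstein. Maximal coupling. Z. Wahrsch. Verw. Gebiete 46, 1979.
- [GW70] S. W. Golomb, L. R. Welch. Perfect codes in the Lee metric and the packing of polyominoes. SIAM J. Appl. Math. 18, 1970.
- [HCX23] D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
- [HZCX24] D. Huo, Y. Zhang, Y. Chen, Q. Xie. The collusion of memory and nonlinearity in stochastic approximation with constant stepsize. arXiv:2405.16732.
- [JKNN21] P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli. Streaming linear system identification with reverse experience replay. arXiv:2103.05896.
- [LKM23] C. K. Lauand, I. Kontoyiannis, S. Meyn. The case for and against fixed step-size: stochastic approximation algorithms in optimization and machine learning. arXiv:2309.02944.
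- [LL23] H.-D. Lim, D. Lee. Finite-time analysis of temporal difference learning with experience replay. arXiv:2306.09746.
- [NPK26] L. M. Nguyen, D. T. Phan, J. Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260.
- [NWB+20] D. Nagaraj, X. Wu, G. Bresler, P. Jain, P. Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916.
- [Pau15] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. Electron. J. Probab. 20, 2015. Numbering as in arXiv:1212.2015.
- [Ram70] J. L. Ramsey. Realization of optimum interleavers. IEEE Trans. Inform. Theory 16, 1970.
- [ZX26] Y. Zhang, Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.

## Appendix A: Additional Notations and Probabilistic Tools

Our estimates are uniform in $T$. Except when analyzing the shuffle buffer, we therefore condition on $T$ and treat it as deterministic. Assumption 3 gives $v^\top\bar g'(\theta)v\le-\mu\|v\|^2$ on $\Theta$. Hence $J^{-1}$ and $A$ exist, and $\|Q\|\le1$ for small $\alpha$.

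Let $\mathbb P_k$ be the law under which $x_0,\dots,x_{k-1}$ are i.i.d. from $\pi$ and independent of the stationary chain $(x_k,\dots,x_{n-1})$. Thus $\mathbb P_0$ is the law of the data and $\mathbb P_{n-1}=\pi^{\otimes n}$. Each $\mathbb P_k$ is an inhomogeneous Markov chain with mixing time bounded in terms of $R$ and $r$.

We use two published results.

**Bounded differences** [Pau15, Proposition 2.4 and Theorem 2.9]. If $|f(x)-f(x')|\le\sum_ic_i\mathbf 1\{x_i\ne x_i'\}$, then under each $\mathbb P_k$,
$$\log\mathbb E\,e^{\lambda(f-\mathbb Ef)}\le C\lambda^2\sum_ic_i^2\qquad(\lambda\in\mathbb R). \tag{A.1}$$
Applying this entrywise gives the following consequence. For any set $S$ of update times and deterministic, uniformly bounded, $\pi$-centered matrix functions $f_u$,
$$\Big\|\sum_{u\in S}f_u(y_u)\Big\|_{L^p}\le C\sqrt{|S|}. \tag{A.2}$$

**Maximal coupling** [Gol79]. Two random sequences $(Z_i)_{i\ge0}$ and $(Z'_i)_{i\ge0}$ in a Polish space can be coupled so that, for all $j$,
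$$\mathbb P(Z_i\ne Z_i'\text{ for some }i\ge j)=\big\|\mathcal L((Z_i)_{i\ge j})-\mathcal L((Z'_i)_{i\ge j})\big\|_{\rm TV}.$$

**Lemma A.1.**

(a) For each $k$ there is a copy $x'$ of the chain $x$, independent of $x_k$, with $\mathbb P(x_i\ne x_i')\le3Rr^{|i-k|}$ for all $i$.

(b) There are stationary copies $(X_j)_{j\ge0}$ and $(X'_j)_{j\ge0}$ of the chain such that $X_0'$ is independent of $X$ and $X_0$ is independent of $X'$. The first time $N$ from which they agree forever satisfies $\mathbb P(N>j)\le2Rr^j$.

*Proof.* (a) Maximally couple $Z_j=(x_k,x_{k-j},x_{k+j})$ and $Z_j'=(\tilde x,x'_{k-j},x'_{k+j})$, where $\tilde x\sim\pi$ is independent of $x'$. By the Markov property, the distance between their tails from time $j$ equals the distance between their time-$j$ marginals. These marginals are within $2Rr^j$ and $Rr^{2j}$ of $\pi^{\otimes3}$, respectively. This gives the bound. The sequences eventually agree, so $\tilde x=x_k$ almost surely.

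(b) Apply the same argument to $(X_0,\tilde X',X_j)$ and $(\tilde X,X'_0,X'_j)$, where $\tilde X'\sim\pi$ is independent of $X$ and $\tilde X\sim\pi$ is independent of $X'$. Both time-$j$ marginals are within $Rr^j$ of $\pi^{\otimes3}$. ∎

## Appendix B: Pilot Results

Call a path $(\vartheta_u)$ in $\Theta$ *slow* if $\|\vartheta_{u+1}-\vartheta_u\|\le\alpha L$. Call a matrix sequence *admissible* if
$$J_u=\int_0^1g'\big(a\vartheta_u+(1-a)\vartheta_u',\,y_u\big)\,da$$
for two slow paths, which may depend on all the data. Write
$$\Phi_{s,t}=(I+\alpha J_{t-1})\cdots(I+\alpha J_s),\qquad\Phi_{t,t}=I.$$

**Proposition B.1 (Contraction in Any Order).** Fix $\nu\in(0,\mu)$ and $p\ge1$. For small $\alpha$, there are functions $K_{s,t}$ of $(y_s,\dots,y_{t-1})$ with the following properties.

1. $\|\Phi_{s,t}\|\le K_{s,t}$ for every admissible sequence.
2. Changing one argument multiplies $K_{s,t}$ by at most $e^{2L\alpha}$.
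3. $\|K_{s,t}\|_{L^p}\le Ce^{-\nu\alpha(t-s)}$ under every $\mathbb P_k$ and every schedule.

*Proof.* For a block $S$ of $b$ consecutive update times, let
$$Z_S=\sup_{\theta\in\Theta}\Big\|\sum_{u\in S}\big(g'(\theta,y_u)-\bar g'(\theta)\big)\Big\|.$$
A finite $\delta$-net of $\Theta$ and (A.2) give $\mathbb EZ_S\le2L\delta b+C_\delta\sqrt b$. We can therefore fix $b$, independently of $\alpha$, $k$ and $T$, so that $\mathbb EZ_S\le(\mu-\nu)b/2$.

Suppose $\alpha b\le1$. Let $\bar J$ be the average of $\bar g'$ over the segment joining the two paths at the start of $S$. Slowness gives
$$\Big\|\sum_{u\in S}J_u-b\bar J\Big\|\le Z_S+\alpha L^2b^2.$$
Strong monotonicity gives $\|I+\alpha b\bar J\|\le1-\alpha b\mu+C\alpha^2b^2$. The product over $S$ equals $I+\alpha\sum_{u\in S}J_u+\mathcal O(\alpha^2b^2)$, so its norm is at most $\exp(-\alpha b\mu+\alpha Z_S+C\alpha^2b^2)$.

Split $[s,t)$ into blocks and fewer than $b$ remaining times. Property 1 then holds with
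$$K_{s,t}=C\exp\Big(-\alpha(t-s)(\mu-C\alpha b)+\alpha\sum_SZ_S\Big).$$
The sum $\sum_SZ_S$ depends on at most $t-s$ samples, and changing one alters it by at most $2L$. This proves property 2. By (A.1),
$$\|K_{s,t}\|_{L^p}\le C\exp\Big(-\alpha(t-s)\Big(\frac{\mu+\nu}2-C\alpha(b+p)\Big)\Big),$$
which proves property 3 for small $\alpha$. ∎

**Lemma B.2.** Fix $p\ge1$. For admissible $(J_u)$ and functions $f_u$ as in (A.2),
$$\Big\|\alpha\sum_{u=s}^{t-1}\Phi_{u+1,t}f_u(y_u)\Big\|_{L^p}\le C\sqrt\alpha .$$

*Proof.* Put $S_u=\sum_{v=u}^{t-1}f_v(y_v)$. Summation by parts gives
$$\sum_{u=s}^{t-1}\Phi_{u+1,t}f_u(y_u)=\Phi_{s+1,t}S_s-\alpha\sum_{u=s+1}^{t-1}\Phi_{u+1,t}J_uS_u.$$
Use Cauchy–Schwarz, (A.2), and Proposition B.1 with exponent $2p$ and $\nu=\mu/2$. The $L^p$ norm of the right side is at most
$$C\sup_{i\ge0}\sqrt i\,e^{-\mu\alpha i/2}+C\alpha\sum_{i\ge0}\sqrt i\,e^{-\mu\alpha i/2}\le C\alpha^{-1/2}.\qquad∎$$

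## Appendix C: Proof of Theorem 4.1

Two runs on the same data differ by at most $K_{0,t}\operatorname{diam}\Theta$ at time $t$. Changing $\theta_0$ thus changes $\mathbb E\bar\theta_n$ by $\mathcal O(1/(\alpha n))$, so we may take $\theta_0=\theta^*$.

The error $e_t=\theta_t-\theta^*$ satisfies $e_{t+1}=(I+\alpha J_t)e_t+\alpha g_*(y_t)$, where $(J_t)$ is admissible for the paths $\theta_t$ and $\theta^*$. Lemma B.2 gives
$$\|e_t\|_{L^4}\le C\sqrt\alpha. \tag{C.1}$$
Let $U_t=\alpha\sum_{s<t}Q^{t-s-1}g_*(y_s)$.

**Step 1: Correlation with the current sample.** We claim that, for every fixed bounded $\pi$-centered real function $f$,
$$\mathbb E[f(y_t)(e_t-U_t)]=\mathcal O(\alpha^{3/2}),\qquad\mathbb E[f(y_t)e_t^{\otimes2}]=\mathcal O(\alpha^{3/2}). \tag{C.2}$$

Take $x'$ from Lemma A.1(a) with $k=k_t$. Build $y',\theta',e',U'$ from it using the same schedule. These are independent of $y_t$. The indicators $I_s=\mathbf 1\{y_s\ne y_s'\}$ satisfy $\sum_s\|I_s\|_{L^2}\le C$.

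Now let $(J_u)$ be admissible for the paths $\theta$ and $\theta'$. Then
$$e_t-e_t'=\alpha\sum_{s<t}\Phi_{s+1,t}\big(g(\theta_s',y_s)-g(\theta_s',y_s')\big), \tag{C.3}$$
and
$$\Phi_{s,t}-Q^{t-s}=\alpha\sum_{u=s}^{t-1}\Phi_{u+1,t}(J_u-J)Q^{u-s}.$$
Here $J_u-J=G(y_u)+\mathcal O(\|e_u\|+\|e'_u\|)$. Lemma B.2 bounds the contribution of $G$, while (C.1) and Proposition B.1 bound the rest. Thus $\|\Phi_{s,t}-Q^{t-s}\|_{L^2}\le C\sqrt\alpha$. Comparing (C.3) with $U_t-U_t'$ term by term gives
$$\mathbb E\|e_t-e_t'-U_t+U_t'\|\le C\alpha\sum_{s<t}\|I_s\|_{L^2}\big(\|\Phi_{s+1,t}-Q^{t-s-1}\|_{L^2}+\|e_s'\|_{L^2}\big)\le C\alpha^{3/2}.$$
Since $\mathbb E[f(y_t)(e_t'-U_t')]=0$, the first claim follows.

We also have $\sum_s\|I_s\|_{L^4}\le C$, so (C.3) gives $\|e_t-e_t'\|_{L^2}\le C\alpha$. Together with (C.1), this yields $\mathbb E\|e_t^{\otimes2}-e_t'^{\otimes2}\|\le C\alpha^{3/2}$. Since $\mathbb E[f(y_t)e_t'^{\otimes2}]=0$, the second claim follows.

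**Step 2: Second moment analysis.** Write $g_t=g(\theta_t,y_t)$. Telescoping $e_t^{\otimes2}$ gives
$$\langle g_t\otimes e_t+e_t\otimes g_t\rangle+\alpha\langle g_t^{\otimes2}\rangle=\mathcal O(1/(\alpha n)).$$
Insert $g_t=g_*(y_t)+Je_t+G(y_t)e_t+\mathcal O(\|e_t\|^2)$. Use (C.1), and apply (C.2) to the entries of $g_*$ and $G$. This yields
$$\langle e_t^{\otimes2}\rangle=-A\Big(\alpha\,\mathbb E[g_*(x_0)^{\otimes2}]+\langle g_*(y_t)\otimes U_t+U_t\otimes g_*(y_t)\rangle\Big)+\mathcal O(\varepsilon_{\alpha,n}). \tag{C.4}$$

**Step 3: First moment analysis.** Telescoping $e_t$ gives $\langle g_t\rangle=\mathcal O(1/(\alpha n))$. Expand $g_t$ to second order and bound the cubic remainder by (C.1). Applying (C.2) to $G$ and to $g''(\theta^*,\cdot)-H$, we get
$$J\langle e_t\rangle+\langle G(y_t)U_t\rangle+\tfrac12H\langle e_t^{\otimes2}\rangle=\mathcal O(\varepsilon_{\alpha,n}).$$
Substitute (C.4) and the definition of $U_t$. The pair $(y_s,y_t)$ has the law of $(x_0,x_{k_t-k_s})$, which gives the theorem. ∎

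## Appendix D: Proofs of Corollaries 4.2 and 4.3

**Corollary 4.2.** We have $\|Q^i-I\|\le\alpha Li$. By (2.2),
$$\frac1n\sum_{k<n-j}|T_{k+j}-T_k|\le j+2B.$$
Replacing every power of $Q$ in Theorem 4.1 by $I$ therefore costs at most $C\alpha^2\sum_jr^j(j+2B)=\mathcal O(\alpha^2(1+B))$.

A pair at lag $j$ then contributes $\mathsf b_j(I)$ if its order is kept, and $\mathsf b_{-j}(I)$ otherwise. Replacing the number of such pairs by $n$ costs $\mathcal O(\alpha/n)$ in total. Stationarity gives $\mathsf c_{-j}(I)=\mathsf c_j(I)$, which proves the formula. Reversibility gives $\mathsf m_{-j}=\mathsf m_j$. ∎

**Corollary 4.3.** First run the buffer on an infinite stream, and put $p=1/(B+1)$. A sample $x_k$ with $k\ge B$ is still stored when $x_{k+j}$ arrives with probability $(1-p)^j\ge1-j/B$.

Given this event, the two orders of use are equally likely. Independently of the order, the gap between the two updates equals $i\ge1$ with probability $p(1-p)^{i-1}$. Moreover,
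$$\sum_{i\ge1}p(1-p)^{i-1}Q^{i-1}=(I-\alpha BJ)^{-1}.$$
The pair therefore contributes $\frac12(\mathsf b_j+\mathsf b_{-j})((I-\alpha BJ)^{-1})+\mathcal O(jr^j/B)$ in expectation.

The finite schedule agrees with the infinite one for the first $n-B$ updates. Pairs involving the first $B$ samples read, or the last $B$ used, contribute $\mathcal O(B)$ in total. Summing gives the bias formula.

The same computation with the scalar weight $r^j(1-\alpha\mu)^i$ gives (4.1). ∎

## Appendix E: Proof of Theorem 4.4

Regard $F=\sum_{t\in[n]}\varphi(\theta_t)$ as a function of the data in arrival order. The difference to be bounded is
$$\frac1n\sum_{k=0}^{n-2}(\mathbb E_kF-\mathbb E_{k+1}F). \tag{E.1}$$

**Step 1: Cutting one link.** Fix $k$. Take $X,X',N$ from Lemma A.1(b), and independent i.i.d. samples $z_0,\dots,z_{k-1}$ from $\pi$. Abbreviate
$$F(a;Y)=F(z_0,\dots,z_{k-1},a,Y_1,\dots,Y_{n-1-k}).$$
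The inputs $(X_0;X)$ and $(X_0';X')$ have law $\mathbb P_k$. The two crossed inputs have law $\mathbb P_{k+1}$. Hence
$$2(\mathbb E_kF-\mathbb E_{k+1}F)=\mathbb E\big[F(X_0;X)-F(X_0';X)-F(X_0;X')+F(X_0';X')\big].$$

Replace $X_j$ by $X_j'$ for $j=1,2,\dots$ in turn. The bracket becomes $\sum_{j=1}^{n-1-k}V_j$, where $V_j$ is a mixed second difference of $F$ in samples $k$ and $k+j$. It vanishes unless $N>j$.

The remaining samples in $V_j$ differ from the base input $(X_0;X)$ in at most $N$ places. Let $K$ be the envelopes of Proposition B.1 evaluated on this base input. By property 2, admissible products formed from the remaining samples are bounded by $\hat K=e^{2L\alpha N}K$.

**Step 2: Bounding a mixed difference.** Let $s<u$ be the two times $T_k,T_{k+j}$ in increasing order. At time $s$, interpolate linearly between the two update functions with a parameter $a\in[0,1]$. Do the same at time $u$ with a parameter $b\in[0,1]$. By convexity, the resulting path $\theta_t(a,b)$ stays in $\Theta$ and is slow. Also $|V_j|\le\sup_{a,b}|\partial_a\partial_bF|$.

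For $t\le u$, the iterate does not depend on $b$. Differentiating the recursion gives $\|\partial_a\theta_u\|\le C\alpha\hat K_{s+1,u}$ and, for $t>u$,
$$\|\partial_a\theta_t\|\le C\alpha\hat K_{u+1,t}\hat K_{s+1,u},\qquad\|\partial_b\theta_t\|\le C\alpha\hat K_{u+1,t}.$$
The mixed derivative satisfies $\|\partial_a\partial_b\theta_{u+1}\|\le2\alpha L\|\partial_a\theta_u\|$ and, for $v>u$,
$$\partial_a\partial_b\theta_{v+1}=(I+\alpha g'(\theta_v,y_v))\,\partial_a\partial_b\theta_v+\alpha g''(\theta_v,y_v)[\partial_a\theta_v,\partial_b\theta_v].$$
The chain rule for $\varphi$ now gives $|V_j|\le\mathbf 1\{N>j\}\,e^{8L\alpha N}\,W$, where
$$W=C\alpha^2K_{s+1,u}\sum_{t>u}\Big(K_{u+1,t}+K_{u+1,t}^2+\alpha\sum_{u<v<t}K_{v+1,t}K_{u+1,v}^2\Big).$$

**Step 3: Taking expectations.** Let $p=2/\epsilon$, with conjugate exponent $p'$, and let $\nu=(1-\epsilon/2)\mu$. Choose the envelopes from Proposition B.1 with exponent $4p$. Hölder's inequality and summation of the geometric series give
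$$\|W\|_{L^p}\le C\alpha e^{-\nu\alpha(u-s)}\le C\alpha e^{-(1-\epsilon)\eta|T_{k+j}-T_k|}$$
for small $\alpha$. If also $8L\alpha\le\epsilon\gamma/2$, then
$$\big\|\mathbf 1\{N>j\}e^{8L\alpha N}\big\|_{L^{p'}}\le\Big(\sum_{i>j}2Rr^{i-1}e^{8L\alpha p'i}\Big)^{1/p'}\le Ce^{-(1-\epsilon)\gamma j}.$$
The product of these two bounds controls $\mathbb E|V_j|$. Summing over $j$ and $k$ in (E.1) proves the theorem. ∎

## Appendix F: Proofs of Proposition 4.5 and Theorem 4.6

For a schedule with buffer $B$, put $z_k=\eta D_k$ and $p_k=(\gamma_+k,z_k)$. The heights $z_k$ are nonnegative and have mean $\eta B$. Since $|T_l-T_k|\le|l-k|+|D_l-D_k|$,
$$\mathcal E_T(\gamma,\eta)\ge\frac1n\sum_{k<l}e^{-\|p_k-p_l\|_1}. \tag{F.1}$$

### F.1 The Packing Bound

Define
$$\rho=2\sqrt{\gamma_+\eta B}+2\gamma_++1,\qquad\rho_k=\min\Big\{\rho,\ \min_{l\ne k}\|p_k-p_l\|_1\Big\},\qquad\bar\delta=\frac1n\sum_k(\rho-\rho_k).$$
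The open $\ell_1$ balls with centers $p_k$ and radii $\rho_k/2$ are disjoint. Their areas satisfy
$$\rho_k^2/2\ge\rho^2/2-\rho(\rho-\rho_k).$$

For $z\ge0$, let $\phi(z)$ be the fraction of indices with $z_k\le z$. The corresponding balls lie in a rectangle of height $z+\rho$ and width $nw$, where $w=\gamma_++\rho/n$. Comparing areas gives
$$\phi(z)\rho^2/2-\rho\bar\delta\le w(z+\rho).$$
Therefore
$$\eta B=\int_0^\infty(1-\phi(z))\,dz\ge\int_0^\infty\Big(1-\frac{2(\bar\delta+w)}\rho-\frac{2wz}{\rho^2}\Big)_+dz=\frac{(\rho-2\bar\delta-2w)_+^2}{4w}.$$
It follows that $2\bar\delta\ge\rho-2w-2\sqrt{w\eta B}$. The right side does not depend on the schedule and tends to $1$ as $n\to\infty$.

Keep only nearest neighbors in (F.1), and use $e^a\ge ea$ for $a\ge0$:
$$\mathcal E_T\ge\frac1{2n}\sum_{k:\rho_k<\rho}e^{-\rho_k}\ge\frac12e^{1-\rho}\,\bar\delta.$$
This proves the first bound in (4.5).

### F.2 The Bound for Intermediate Buffers

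Let $q=e^{-\gamma_+}$ and $\Sigma=(q^{|k-l|})_{k,l\in[n]}$, a positive definite matrix. The vector $v=(1,1-q,\dots,1-q,1)$ satisfies $\Sigma v=(1+q)\mathbf 1$. By Cauchy–Schwarz, every $a\in\mathbb R^n$ satisfies
$$a^\top\Sigma a\ge\frac{1+q}{n(1-q)+2q}\Big(\sum_ka_k\Big)^2.$$

The densities $\psi_k(z)=e^{-(z-z_k)}\mathbf 1\{z\ge z_k\}$ obey $2\int\psi_k\psi_l=e^{-|z_k-z_l|}$. Take $a_k=\psi_k(z)$, integrate, and use (F.1):
$$1+2\mathcal E_T\ge\frac{2n(1+q)}{n(1-q)+2q}\int\bar\psi^2,\qquad\bar\psi=\frac1n\sum_k\psi_k.$$
The density $\bar\psi$ is supported on $[0,\infty)$ and has mean $M=1+\eta B$. Hence
$$2M\le\int_0^\infty(3M-z)_+\,\bar\psi(z)\,dz\le(9M^3)^{1/2}\Big(\int\bar\psi^2\Big)^{1/2},$$
so $\int\bar\psi^2\ge4/(9M)$. Let $n\to\infty$ and use $(1+q)/(1-q)\ge2/\gamma_+$. This proves the second bound in (4.5).

### F.3 The Staggered Interleaver

Because $m$ divides $\Delta$, the map $k\mapsto\ell_k$ translates each residue class modulo $m$ onto itself. It is therefore a bijection of $\mathbb Z$. Because $m$ is odd, $2k\bmod m$ takes each value $i\in\{0,\dots,2h\}$ on exactly one class.

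*Buffer size.* For any $k$, the number of integers $l<k$ with $\ell_l\ge k$ is
$$\sum_{i=0}^{2h}\frac{i\Delta}m=h\Delta\le B.$$
Every other $l\in[0,k)$ has $\ell_l<k\le\ell_k$. Thus $T_k\ge k-B$.

*Energy.* Every integer in $[2B,n)$ is the release time of a sample in $[n]$. Hence $T_l-T_k=\ell_l-\ell_k$ whenever $k,l\in[2B,n-2B)$. Pairs involving other indices contribute $\mathcal O(B/n)$ to the energy.

Let $\iota_j=\operatorname{dist}(2j,m\mathbb Z)$ and $\gamma_-=\gamma-\eta$. We have $|\ell_{k+j}-\ell_k|\ge\Delta\iota_j-j$ and $\eta\Delta\ge\gamma_-h$. It follows that
$$\limsup_{n\to\infty}\mathcal E_T\le\sum_{j\ge1}e^{-\gamma_-(j+h\iota_j)}.$$
For $1\le j\le2h$ we have $\iota_j\ge1$, with equality only at $j=h$ and $j=h+1$. These two terms total at most $2e^{-2\gamma_-h}$. The other terms with $j\le2h$ total at most $e^{-2\gamma_-h}/\gamma_-$, and so do those with $j>2h$. The sum is thus at most $(2+3/\gamma)e^{-2\gamma_-h}$.

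Maximality of $h$ gives $B\le(h+2)^2(\gamma+2\eta)/\eta$. Since $\gamma_-^2\ge(\gamma-4\eta)(\gamma+2\eta)$,
$$\gamma_-h\ge\sqrt{(\gamma-4\eta)\eta B}-2\gamma.$$
This proves (4.6). ∎

### F.4 Proof of (4.3) and Theorem 4.6

Put $\lambda=1-\alpha\mu=e^{-\eta}$. In both examples $u_{t+1}=\lambda u_t+\alpha\mu y_t$, and $\mathbb E[y_sy_t]=r^{|k_t-k_s|}$. Thus
$$\langle y_tu_t\rangle=\frac{\alpha\mu}\lambda\,\mathcal E_T(\gamma,\eta).$$
Telescoping $u_t^2$ gives
$$(1-\lambda^2)\langle u_t^2\rangle=\alpha^2\mu^2\big(1+2\mathcal E_T(\gamma,\eta)\big)+\mathcal O(1/n).$$
Telescoping $v_t$ shows that, up to $\mathcal O(1/(\alpha n))$, the average $\langle v_t\rangle$ equals $\langle y_tu_t\rangle$ for $g^{\rm m}$ and $\kappa\langle u_t^2\rangle$ for $g^{\rm c}$. For i.i.d. data, the same identities hold with the energy replaced by zero. Subtracting proves (4.3).

Part (b) follows from (4.3) and (4.5). Indeed, $\gamma_+\eta=(1+o(1))\alpha\mu\gamma$, and constant factors are absorbed into the exponent as $\alpha B\to\infty$.

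For part (a), fix $\epsilon\in(0,1)$. The interleaver is unchanged when $\gamma$ and $\eta$ are both multiplied by $1-\epsilon$. Theorem 4.4 and (4.6) therefore give, for small $\alpha$ and every $B$,
$$\limsup_{n\to\infty}\|\mathcal M_n(T)\|\le C_\epsilon\,\alpha\exp\Big(-2(1-\epsilon)\sqrt{(\gamma-4\eta)\eta B}\Big).$$
Since $\epsilon$ is arbitrary, part (a) follows. ∎

## Appendix G: Impact of Projection

**Proposition G.1.** Suppose Assumptions 1–3 hold without the invariance condition, on a ball $\mathbb B$ with $\theta^*$ in its interior. Project each update onto $\mathbb B$.

Then there is a function $\tilde g$, equal to $g$ near $\theta^*$, that satisfies all the assumptions with the same $\mu$. Its iterates $\tilde\theta_t$, started at $\theta^*$ and driven by the same data, satisfy
$$\big\langle\|\theta_t-\tilde\theta_t\|\big\rangle=\mathcal O\big(e^{-c/\alpha}+1/(\alpha n)\big)$$
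for every schedule and for both Markovian and i.i.d. data.

Consequently Theorem 4.1 and its corollaries hold unchanged for projected SA. Theorems 4.4 and 4.6(a) hold with this additional error.

*Proof.* Choose $\varrho>0$ with $\Theta=\{\|\theta-\theta^*\|\le2\varrho\}\subset\mathbb B$, and set
$$\tilde g(\theta,x)=g(\theta,x)-\Lambda\nabla\big(\|\theta-\theta^*\|^2-\varrho^2\big)_+^5.$$
The penalty is convex and $C^4$. For large $\Lambda$, we have $(\theta-\theta^*)^\top\tilde g\le-1$ whenever $3\varrho/2\le\|\theta-\theta^*\|\le2\varrho$. Hence $\Theta$ is invariant for small $\alpha$.

The projected path moves by at most $\alpha L$ per step. With $\chi(\theta,x)=(\theta-\theta^*)^\top(g(\theta,x)-\bar g(\theta))$, it satisfies
$$\|e_{t+1}\|^2\le(1-2\alpha\mu)\|e_t\|^2+2\alpha\chi(\theta_t,y_t)+\alpha^2L^2. \tag{G.1}$$

Fix $M,\delta>0$, let $\tau=\lceil M/\alpha\rceil$, and take $t\ge\tau$. Split $[t-\tau,t)$ into blocks as in Proposition B.1. For a large fixed block length $b$, the net argument and (A.1) give
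$$\sum_S\sup_{\theta\in\mathbb B}\Big|\sum_{u\in S}\chi(\theta,y_u)\Big|\le2\delta\tau$$
with probability at least $1-e^{-c/\alpha}$.

On this event, freeze $\theta_u$ within each block. Every sum $\sum_{u=s}^{t-1}\chi(\theta_u,y_u)$ with $s\ge t-\tau$ is then at most $2\delta\tau+Cb(1+\alpha\tau)$ in absolute value. Abel summation gives the same bound for the sum with weights $(1-2\alpha\mu)^{t-1-u}$. Iterating (G.1) yields
$$\|e_t\|^2\le e^{-2\mu M}(\operatorname{diam}\mathbb B)^2+4\delta(M+1)+\mathcal O(\alpha).$$
Choosing $M$ large and then $\delta$ small, we conclude that $\mathbb P(\|e_t\|>\varrho)\le e^{-c/\alpha}$ for $t\ge\tau$.

Now put $s=\max\{\tau,t-\lceil\alpha^{-2}\rceil\}$. Except with probability $C\alpha^{-2}e^{-c/\alpha}$, the path stays within $\varrho$ of $\theta^*$ on $[s,t]$. It then follows the unprojected recursion for $\tilde g$ on that interval. Proposition B.1 for $\tilde g$ gives
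$$\mathbb E\|\theta_t-\tilde\theta_t\|\le Ce^{-\mu\alpha(t-s)/2}+C\alpha^{-2}e^{-c/\alpha}.$$
Average over $t$, bound the first $\tau$ terms by $\operatorname{diam}\mathbb B$, and decrease $c$ to finish the proof. ∎
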